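\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,fullpage}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\origin}{\theta_{\!\circ}}
\newcommand{\bi}{\bar J}
\newcommand{\spec}[1]{\Vert #1 \Vert_2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Continuous Bayes Bound for Non-i.i.d.\ Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lattimore and Hutter bounded the relative entropy between a dependent, non-stationary source and a Bayesian
mixture over a continuous class. This note gives a short proof of their theorem, with the same assumptions and
the same constant. Jensen's inequality is applied to the posterior density at a fixed parameter, and Fatou's lemma
supplies the limit. No auxiliary distribution, truncation or tail bound is needed.
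\end{abstract}

\section{Introduction}

We revisit a theorem of Lattimore and Hutter \cite{LH14} on the cost of predicting or compressing with a Bayesian
mixture $M$ in place of the true source $P_{\origin}$. For a $d$-dimensional class with prior density $w$ and mean
Fisher information $\bi_n$, it says that the cost over $n$ observations satisfies
\[
D(P^n_{\origin}\Vert M^n)\le \ln\frac1{w(\origin)}+\frac d2\ln\frac n{2\pi}+\frac12\ln\det\bi_n+o(1).
\]
The i.i.d.\ case is due to Clarke and Barron \cite[Theorem 2.3]{BC90}, and an extension to dependent sources was
sketched by Hutter \cite[\S6.1]{Hut03}. The only complete proof of the general case that we know is the one in
\cite{LH14}. Following \cite{BC90}, it restricts the mixture to an ellipsoid of size $K$, builds an auxiliary density
on the ellipsoid, and applies Jensen's inequality to an average over the parameter. It then estimates three errors,
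coming from the prior, the Taylor remainder and the Gaussian mass outside the ellipsoid, and sends first $n$ and then
$K$ to infinity.

Our contribution is a proof without this construction. We apply Jensen's inequality to an average over the
\emph{data}, with the parameter held fixed. Since the posterior integrates to one, this bounds the relative entropy by
a deterministic integral. After a linear substitution the integrand converges pointwise to a Gaussian. Only a lower
bound on the integral is wanted, so pointwise convergence is enough.

The ingredients are not new, and we claim only the simplification obtained by combining them. The inequality in
Lemma \ref{lem:key} is well known for i.i.d.\ sources (see \cite{HO97,Bar98} and \cite[Proposition 1]{YW03}) and for finite
mixtures (see \cite{KT17}). It is also a close relative of \cite[Lemma 4]{LH14}. It is usually derived from a
variational bound, whereas we use the classical argument for superadditivity of geometric means \cite{HLP52}.
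Rescaling followed by Fatou's lemma is a standard device in Laplace's method.

Notation is fixed in Section \ref{sec:not} and the theorems are stated in Section \ref{sec:thm}. Section \ref{sec:proof}
contains the whole proof of the main theorem, and Section \ref{sec:weak} adapts it to degenerate information matrices.
Section \ref{sec:assume} discusses the assumptions and Section \ref{sec:conc} concludes.

\section{Notation}\label{sec:not}

For $x\in\R^d$ we write $|x|_1$ and $|x|_2$ for the usual norms. The spectral norm of a matrix $A$ is $\spec A$ and
the identity matrix is $I$. Partial derivatives are written $\partial_i$ and $\partial_{i,j}$, and $e^{-\infty}=0$.

\paragraph{Sources and mixtures.}
Let $\{P_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\R^d$ be probability measures on infinite sequences over a
measurable space $\Omega$. The law $P^n_\theta$ of the first $n$ symbols has a density $p^n_\theta$ with respect to a
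$\sigma$-finite measure $\nu^n$, jointly measurable in the parameter and the data. Given a prior probability density $w$
on $\Theta$, the mixture $M^n$ has density $m^n:=\int_\Theta w(\theta)p^n_\theta\,d\theta$. Fix the true parameter
$\origin$, write $\E$ for expectation under $P^n_{\origin}$, and put
\[
D_n:=D(P^n_{\origin}\Vert M^n)=\E\ln\frac{p^n_{\origin}}{m^n},
\qquad
f_n(\theta):=\frac1nD(P^n_{\origin}\Vert P^n_\theta)=\frac1n\E\ln\frac{p^n_{\origin}}{p^n_\theta}.
\]
Both take values in $[0,\infty]$, and $f_n(\origin)=0$.

\paragraph{Information matrix.}
We keep two conventions used in \cite[\S2 and \S5]{LH14}. Derivatives at $\origin$ are two-sided, so $\origin$ is
interior to $\Theta$. Derivatives and expectation may be exchanged in the definition of the mean Fisher information
matrix, so that
\[
(\bi_n)_{i,j}:=-\frac1n\E\big[\partial_{i,j}\ln p^n_\theta\big]_{\theta=\origin}=\partial_{i,j}f_n(\origin).
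\]
Only the last expression enters the proof. Section \ref{sec:assume} shows that the theorem is false without either
convention.

\section{Main Theorems}\label{sec:thm}

The main result is Theorem 1 of \cite{LH14}. It does not require $\bi_n$ to converge or to stay bounded.

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}[(a)]
\item the prior density $w$ is continuous at $\origin$;
\item every $f_n$ is twice differentiable at $\origin$;
\item $\lim_{\theta\to\origin}\sup_n|\partial_{i,j}f_n(\theta)-\partial_{i,j}f_n(\origin)|=0$ for all $i,j$;
\item the gradient of every $f_n$ vanishes at $\origin$;
\item $\limsup_{n\to\infty}\spec{\bi_n^{-1}}<\infty$.
\end{enumerate}
Then
\[
\limsup_{n\to\infty}\left(D_n-\frac d2\ln\frac n{2\pi}-\frac12\ln\det\bi_n\right)\le\ln\frac1{w(\origin)}.
\]
\end{theorem}

Changing the substitution in the proof gives Theorem 3 of \cite{LH14}, which does without (e).

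\begin{theorem}\label{thm:weak}
If (a)--(d) hold, then for every $\varepsilon>0$
\[
\limsup_{n\to\infty}\left(D_n-\frac d2\ln\frac n{2\pi}-\frac d2\ln\big(\spec{\bi_n}+\varepsilon\big)\right)
\le\ln\frac1{w(\origin)}.
\]
\end{theorem}

Theorem 2 of \cite{LH14} is a separate statement about individual sequences under an extra variance condition, and is
not considered here.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The first step uses none of the conditions (a)--(e).

\begin{lemma}\label{lem:key}
For every $n$, $\displaystyle\ e^{-D_n}\ge\int_\Theta w(\theta)e^{-nf_n(\theta)}\,d\theta$.
\end{lemma}

\begin{proof}
Let $G$ be the set where the integrand is positive. We may assume that $G$ has positive measure. Since
$P^n_{\origin}\ll P^n_\theta$ for $\theta\in G$, we have $P^n_{\origin}\ll M^n$, and so $m^n>0$ almost surely. Now
\[
1\stackrel{\text{(i)}}\ge\int_G w(\theta)\,\E\frac{p^n_\theta}{m^n}\,d\theta
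\stackrel{\text{(ii)}}\ge\int_G w(\theta)\exp\left(\E\ln\frac{p^n_\theta}{m^n}\right)d\theta
\stackrel{\text{(iii)}}= e^{D_n}\int_G w(\theta)e^{-nf_n(\theta)}\,d\theta,
\]
where (i) holds by Tonelli's theorem because the posterior density $w(\theta)p^n_\theta/m^n$ integrates to one,
(ii) is Jensen's inequality, and (iii) is the identity $\E\ln(p^n_\theta/m^n)=D_n-nf_n(\theta)$, which is valid because
$f_n$ is finite on $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Taylor's formula holds uniformly in $n$:
\begin{equation}\label{eq:taylor}
f_n(\origin+x)=\tfrac12x^\top\bi_nx+r_n(x),\qquad \sup_n|r_n(x)|=o(|x|_2^2)\quad\text{as }x\to0.
\end{equation}
Indeed, $r_n(0)=0$ and $\nabla r_n(0)=0$ by (d). Given $\eta>0$, condition (c) provides a ball about $0$ on which
$|\partial_{i,j}r_n|\le\eta$ for all $i,j,n$. On that ball the mean value theorem, applied one coordinate at a time, gives
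$|\partial_ir_n(x)|\le\eta|x|_1$ and then $|r_n(x)|\le\eta|x|_1^2$.

By (b) the matrix $\bi_n$ is symmetric and positive semi-definite, being a Hessian at a minimum. So by (e) the matrix
$T_n:=(n\bi_n)^{-1/2}$ exists for large $n$, and $\spec{T_n}^2=O(1/n)$. For each fixed $u\in\R^d$, condition (a) and
\eqref{eq:taylor} give
\begin{equation}\label{eq:limits}
w(\origin+T_nu)\to w(\origin),\qquad
nf_n(\origin+T_nu)=\tfrac12|u|_2^2+n\cdot o(1/n)\to\tfrac12|u|_2^2.
\end{equation}
Substitute $\theta=\origin+T_nu$ in Lemma \ref{lem:key}, taking the integrand to be zero outside $\Theta$. By Fatou's lemma,
\begin{align}
\liminf_{n\to\infty}\frac{e^{-D_n}}{\det T_n}
&\ge\liminf_{n\to\infty}\int_{\R^d}w(\origin+T_nu)\,e^{-nf_n(\origin+T_nu)}\,du\nonumber\\
&\ge w(\origin)\int_{\R^d}e^{-|u|_2^2/2}\,du
=w(\origin)(2\pi)^{d/2}.\label{eq:fatou}
\end{align}
Since $\det T_n=n^{-d/2}(\det\bi_n)^{-1/2}$, taking negative logarithms proves the theorem.
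\end{proof}

\section{Proof of Theorem \ref{thm:weak}}\label{sec:weak}

Take $T_n:=\big(n(\spec{\bi_n}+\varepsilon)\big)^{-1/2}I$ instead. Then $\spec{T_n}^2\le1/(n\varepsilon)$ and
$n(T_nu)^\top\bi_n(T_nu)\le|u|_2^2$. Formula \eqref{eq:taylor} did not use (e), so
$\limsup_n nf_n(\origin+T_nu)\le\frac12|u|_2^2$. The first limit in \eqref{eq:limits} is unchanged. Hence
\eqref{eq:fatou} still holds, and taking negative logarithms gives the claim. \hfill\qedsymbol

\section{Weakening the Assumptions}\label{sec:assume}

The remarks in this section are not needed for the proofs above.

\paragraph{Other scalings.}
Conditions (b)--(e) served only to bound $nf_n(\origin+T_nu)$ from above at each fixed $u$. Assume (a) with
$w(\origin)>0$. Let $T_n\to0$ be any positive definite matrices, and put $g(u):=\limsup_n nf_n(\origin+T_nu)$. The
argument for \eqref{eq:fatou} gives
\[
\limsup_{n\to\infty}\,(D_n+\ln\det T_n)\le\ln\frac1{w(\origin)}-\ln\int_{\R^d}e^{-g(u)}\,du.
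\]
For example, suppose that $f_n(\origin+x)=O(|x|_2^k)$ uniformly in $n$ for some $k>0$. Then $T_n=n^{-1/k}I$ yields
$D_n\le\frac dk\ln n+O(1)$, the rate found for vanishing derivatives in \cite[\S8]{LH14}.

\paragraph{The constant is attained.}
Let $\Theta=\R^d$ and $\origin=0$, and let $w$ be the standard normal density. Let $P_\theta$ be the i.i.d.\ binary source
with $p^1_\theta(0)=e^{-|\theta|_2^2/2}$. The true source emits only zeros, so $f_n(\theta)=\frac12|\theta|_2^2$,
$\bi_n=I$ and $D_n=\frac d2\ln(n+1)$. Theorem \ref{thm:main} holds with equality.

\paragraph{The parameter must be interior.}
In the same example take $d=1$, restrict $\Theta$ to $[0,\infty)$ and double the prior. Conditions (a)--(e) hold with
one-sided derivatives and $D_n$ is unchanged, but $\ln(1/w(\origin))$ drops by $\ln2$. The bound therefore fails.

\paragraph{The information matrix must be the Hessian.}
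Let $\Omega=(0,2]$, $\Theta=(-1,1)$, $w=\frac12$ and $\origin=0$. Let $P_\theta$ be i.i.d.\ with Lebesgue density
$e^{-1-\theta^2/2}$ on $(0,\theta^2]$ and $e^{-\theta^2/2}$ on $(\theta^2,1]$, the remaining mass being uniform on $(1,2]$.
Differentiating inside the expectation gives $\bi_n=1$, while $f_n(\theta)=\frac32\theta^2$ has second derivative $3$.
Conditions (a)--(e) hold. However,
$P^1_\theta((0,1])=e^{-\theta^2/2}\big(1-(1-e^{-1})\theta^2\big)\le e^{-\theta^2}$, so by Jensen's inequality
\[
D_n\ge-\ln M^n\big((0,1]^n\big)\ge\ln2+\frac12\ln\frac n\pi.
\]
This exceeds the bound computed with $\bi_n=1$ by $\frac12\ln2$.

\section{Conclusion}\label{sec:conc}

The theorem of Lattimore and Hutter follows from the normalisation of the posterior, one application of Jensen's
inequality and one pointwise limit. The dependence of the information matrix on $n$, which \cite{LH14} identifies as the
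main obstacle beyond the i.i.d.\ case, is absorbed by a linear substitution. Other substitutions handle degenerate
information matrices and higher-order flatness in the same way.

\end{document}
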